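\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\oS}{\overline{S}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{Feedback classification of linear control systems with analytic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify controllable linear systems $\dot x=A(t)x+B(t)u$ with real analytic matrices on a compact interval up to analytic feedback. The numbers of states and inputs are arbitrary, and the controllability matrices may lose rank in any way. A complete set of invariants consists of the controllability indices, a finite-dimensional graded representation of the Heisenberg Lie algebra, and finitely many orientations. We also determine exactly which invariants are realizable. It follows that every such system is feedback equivalent to a polynomial one, and that near each instant it splits uniquely into integrator chains and indecomposable singular blocks. The same proof gives complete feedback invariants for weakly reachable systems over any principal ideal domain.
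\end{abstract}

\section{Introduction}

Feedback classification is one of the oldest subjects of structural control theory. P.~Brunovsk\'y \cite{Br} proved that a controllable autonomous linear system is feedback equivalent to a collection of integrator chains, whose lengths are its only invariants. This form is the target in the theory of feedback linearization \cite{JR}. For a non-autonomous system
\begin{equation}\label{sys}
\dot x=A(t)x+B(t)u, \ \ x\in\R^n, \ u\in\R^m, \ t\in[\alpha,\beta],
\end{equation}
the same answer holds if the ranks of all controllability matrices are constant in time \cite{Br}; see also \cite{MS}.

For a controllable system with analytic matrices, these ranks can drop at isolated \emph{singular instants}, which in general persist under perturbations. The controllability indices still make sense \cite{Il}, and they remain the only invariants if the transformations may have poles \cite{Fl}. Such transformations, however, do not act on trajectories passing through a singular instant. K.~Sklyar \cite{K} and K.~Sklyar and S.~Ignatovich \cite{SI} studied changes of variables that are regular on the whole interval. For single-input systems without feedback, they showed that $n$ meromorphic functions form a complete set of invariants, found which functions are realizable, and deduced a linearizability criterion. To our knowledge, the corresponding questions for feedback equivalence have not been answered.

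A similar difficulty arises for autonomous systems over a principal ideal domain, such as systems with integer coefficients, with a delay, or with a parameter. Here the cokernels of the controllability matrices are invariants, but they are not complete. The classification is known in special cases, for instance for $n=2$ \cite{HPS} and when all these cokernels are projective \cite{CD}. In general it is known to be wild \cite{BK}.

In the present paper we give complete invariants and describe their range in both settings. To a controllable system \eqref{sys} with analytic matrices we attach a finite-dimensional graded vector space $T$ with two operators $X$ and $Y$, each of which commutes with $YX-XY$. The controllability indices, the similarity class of the pair $(X,Y)$, and finitely many orientations determine the system up to feedback. The only constraints on these data are explicit inequalities between dimensions (Theorem~\ref{main}). Thus the feedback classification is equivalent to a problem on constant matrices, and Brunovsk\'y's theorem is the case $T=0$. We deduce a local decomposition into indecomposable blocks, finite determinacy, the existence of polynomial models, and the uniqueness of the target system in feedback linearization.

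The approach is suggested by two classical ideas. Martin and Hermann \cite{MH} regarded a controllable system as a vector bundle on the projective line. Horrocks \cite{Ho} showed that a vector bundle on the projective plane is determined, up to line bundle summands, by a graded module of finite length. The space $T$ plays the part of this module. A related finite-dimensional description is known for ideals of the Weyl algebra \cite{BW}. Our proofs are direct and use none of these results.

Section~\ref{back} introduces the space $T$ and states the problems. In Section~\ref{ring} we solve them over a principal ideal domain with a derivation. Section~\ref{an} contains the classification of systems with analytic matrices and its consequences.

\section{Background and statement of the problem}\label{back}

Let $\OO$ be the ring of real analytic functions on $[\alpha,\beta]$. We allow $\alpha=\beta$, in which case $\OO$ consists of germs. Every nonzero element of $\OO$ is a polynomial times a unit, so $\OO$ is a principal ideal domain. Consider a system \eqref{sys} with entries in $\OO$ and put $\nabla=\frac{d}{dt}-A$. Objects belonging to a second system are marked by a tilde.

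\begin{dfn}\label{dfb}
Two systems are \emph{feedback equivalent} if one is mapped to the other by a substitution $\wt x=Fx$, $\wt u=Gu+Px$, where $F\in GL_n(\OO)$, $G\in GL_m(\OO)$, $P\in\OO^{m\times n}$. Equivalently,
\begin{equation}\label{fb}
FB=\wt BG, \qquad \wt\nabla(Fx)=F\nabla x+\wt BPx \ \ \mbox{for all } x\in\OO^n.
\end{equation}
\end{dfn}

Let $S_k\subset\OO^n$ be the module generated by the columns of the controllability matrix
\begin{displaymath}
K_k=(B,\nabla B,\ldots,\nabla^{k-1}B), \ \ k\ge1,
\end{displaymath}
and let $S_0=0$. The Leibniz rule gives
\begin{equation}\label{rec}
S_{k+1}=S_k+\nabla S_k, \ \ k\ge1.
\end{equation}
Denote by $\rho_k$ the rank of $S_k$, that is, the generic rank of $K_k(t)$. The system is controllable if and only if $\rho_k=n$ for large $k$ \cite{SM}; for germs we take this as the definition. The numbers
\begin{displaymath}
m_0=m-\rho_1, \qquad m_k=2\rho_k-\rho_{k-1}-\rho_{k+1}, \ \ k\ge1,
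\end{displaymath}
count the controllability indices equal to $k$, and $\sum_{k\ge0}m_k=m$. Near a nonsingular instant, a controllable system is equivalent to the direct sum, over all $k$, of $m_k$ integrator chains of length $k$. A chain of length $0$ is an input that does not enter the equations.

\textbf{Equivalence Problem.} \emph{Find invariants which, together with the numbers $m_k$, determine a controllable system up to feedback on the whole interval.}

\textbf{Realizability Problem.} \emph{Determine which values these invariants can take.}

The second problem is the feedback counterpart of the one posed in \cite{SI}. To construct the invariants, we compare analytic and meromorphic combinations of the columns of $K_k$. Put
\begin{displaymath}
\oS_k=\{x\in\OO^n: fx\in S_k \mbox{ for some nonzero } f\in\OO\}, \qquad T_k=\oS_k/S_k.
\end{displaymath}
By the Smith normal form, $T_k$ is a finite-dimensional real vector space. Its dimension is the number of common zeros, with multiplicities, of the minors of order $\rho_k$ of $K_k$.

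For a controllable system, $S_k=\OO^n$ and $T_k=0$ for large $k$. Indeed, the modules $S_k$ stabilize at a module $S$ of rank $n$ with $\nabla S\subset S$. The nonzero ideal $\{f:f\OO^n\subset S\}$ is closed under differentiation, since $\dot fx=\nabla(fx)-f\nabla x$. Hence its generator has no zeros.

Thus $T=\bigoplus_{k\ge1}T_k$ is finite-dimensional, and it vanishes exactly when there are no singular instants. If $fx\in S_k$, then $f^2\nabla x=f\nabla(fx)-\dot ffx\in S_{k+1}$. Therefore multiplication by $t$, the operator $\nabla$, and the identity map induce linear operators
\begin{displaymath}
X:T_k\to T_k, \qquad Y:T_k\to T_{k+1}, \qquad Z:T_k\to T_{k+1},
\end{displaymath}
respectively. They satisfy the relations of the Heisenberg Lie algebra,
\begin{equation}\label{heis}
YX-XY=Z, \qquad XZ=ZX, \qquad YZ=ZY.
\end{equation}

\begin{dfn}
A \emph{Heisenberg module} on $[\alpha,\beta]$ is a finite-dimensional real graded space $T=\bigoplus_{k\ge1}T_k$ with operators $X,Y,Z$ of degrees $0,1,1$ that satisfy \eqref{heis}, where all complex eigenvalues of $X$ lie in $[\alpha,\beta]$. An isomorphism is a linear bijection that preserves the grading and commutes with $X$ and $Y$.
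\end{dfn}

The module $T$ is a small part of the quotients $\OO^n/S_k$, which are in general infinite-dimensional. We will rebuild these quotients from $T$, starting at large $k$ and ending at $k=0$, where the system itself appears.

\section{Systems over a principal ideal domain}\label{ring}

In this section $R$ is a principal ideal domain with a derivation $f\mapsto\dot f$. The derivation may be zero, which gives the usual theory of systems over rings. A \emph{system over $R$} is a pair $A\in R^{n\times n}$, $B\in R^{n\times m}$. Feedback equivalence is defined by \eqref{fb}, and $\nabla$, $S_k$, $\oS_k$, $T_k$, $\rho_k$, $m_k$ are defined as above with $R$ in place of $\OO$. A system is \emph{weakly reachable} if $\rho_k=n$ for large $k$.

\begin{dfn}
A \emph{ladder} $M$ is a sequence of finitely generated $R$-modules $M_0,M_1,\ldots$ with additive maps $Y,Z:M_k\to M_{k+1}$ such that
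\begin{equation}\label{lad}
Z(fa)=fZa, \qquad Y(fa)=fYa+\dot fZa, \qquad YZ=ZY.
\end{equation}
An isomorphism of ladders is a sequence of $R$-linear bijections commuting with $Y$ and $Z$.
\end{dfn}

The \emph{ladder of a system} is $Q_k=R^n/S_k$, with $Y$ induced by $\nabla$ and $Z$ by the identity map.

Let $M$ be a ladder and $k\ge1$. We make $M_k\times M_k$ an $R$-module by the rule
\begin{equation}\label{tw}
f\cdot(a,b)=(fa,\,fb+\dot fa).
\end{equation}
This module is an extension of $M_k$ by $M_k$, so it is finitely generated and has twice the rank of $M_k$. By \eqref{lad}, the maps
\begin{displaymath}
M_{k-1}\stackrel{\delta}{\longrightarrow}M_k\times M_k\stackrel{\sigma}{\longrightarrow}M_{k+1}, \qquad \delta c=(Zc,Yc), \quad \sigma(a,b)=Ya-Zb,
\end{displaymath}
are $R$-linear, and $\sigma\delta=0$. We put
\begin{displaymath}
C_k(M)=\ker\sigma, \qquad H_k(M)=C_k(M)/\delta M_{k-1}.
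\end{displaymath}

\begin{lem}\label{l1}
(a) A ladder $M$ is isomorphic to the ladder of a system if and only if $M_0$ is free, all maps $Z$ are onto, and $H_k(M)=0$ for all $k\ge1$.

(b) A feedback transformation induces an isomorphism of ladders. If two systems have the same number of inputs, then every isomorphism of their ladders arises in this way.
\end{lem}

\emph{Proof.} (a) \emph{Necessity.} Only $H_k(Q)=0$ needs proof. Let $a,b\in R^n$ represent an element of $C_k(Q)$. By \eqref{rec}, $\nabla a-b=s+\nabla s'$ with $s,s'\in S_k$. Then $c=a-s'$ satisfies $c\equiv a$ and $\nabla c\equiv b$ modulo $S_k$.

\emph{Sufficiency.} Identify $M_0$ with $R^n$ and $M_k$ with $R^n/J_k$, where $J_k=\ker Z^k$. Choose $A$ so that $ZAe_i=-Ye_i$ for the standard basis vectors $e_i$, and choose $B$ whose columns generate $J_1$. By \eqref{lad}, $Y=Z\nabla$ on $M_0$, hence $YZ^k=Z^{k+1}\nabla$. Thus $Y$ is induced by $\nabla$ in all degrees, and $J_k+\nabla J_k\subset J_{k+1}$.

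Conversely, let $s\in J_{k+1}$, $k\ge1$. Then $(0,Z^ks)\in C_k(M)=\delta M_{k-1}$, so there is $c\in J_k$ with $\nabla c-s\in J_k$. Hence $J_{k+1}=J_k+\nabla J_k$, and $J_k=S_k$ for all $k$ by \eqref{rec}.

(b) Relations \eqref{fb} and \eqref{rec} give $FS_k=\wt S_k$ by induction, and the induced maps commute with $Y$ and $Z$. Conversely, let $F$ be the component of degree $0$ of an isomorphism $Q\to\wt Q$. Then $FS_1=\wt S_1$. The map $x\mapsto\wt\nabla(Fx)-F\nabla x$ is $R$-linear with values in $\wt S_1$, so it equals $\wt BP$ for some $P$. Finally, $FB$ and $\wt B$ map $R^m$ onto the free module $\wt S_1$. Both maps split, and their kernels are free of the same rank. Therefore $FB=\wt BG$ with $G$ invertible. \qed

\begin{lem}\label{l2}
For any ladder $M$, the torsion submodules $T_k\subset M_k$ form a ladder $T$. For $k\ge1$, the torsion submodule of
\begin{displaymath}
E_k(M)=C_k(M)/\delta T_{k-1}
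\end{displaymath}
is $H_k(T)$.
\end{lem}

\emph{Proof.} If $fa=0$, then $fZa=0$ and $f^2Ya=0$ by \eqref{lad}. By \eqref{tw}, a pair $(a,b)$ is a torsion element if and only if both $a$ and $b$ are. So the torsion submodule of $C_k(M)$ is $C_k(T)$, and it contains $\delta T_{k-1}$. \qed

\medskip
Note that $E_k(M)$ depends on $M_{k-1}$ only through its torsion. This makes a descending induction possible.

For the ladder $Q$ of a system, the torsion submodules are the modules $T_k=\oS_k/S_k$. Since $H_k(Q)=0$, the map $\delta$ induces a surjection
\begin{displaymath}
\pi:Q_{k-1}/T_{k-1}\to E_k(Q)
\end{displaymath}
of a free module. Put $L_k=\pi^{-1}(H_k(T))$. Explicitly,
\begin{equation}\label{Lk}
L_k=N_k/\oS_{k-1}, \qquad N_k=\{x\in\oS_k:\nabla x\in\oS_k\},
\end{equation}
and $\pi x$ is the class of $(x,\nabla x)$. The quotient $R^n/N_k\cong E_k(Q)/H_k(T)$ is free, so $N_k$ is a direct summand of $R^n$. Since $\sigma$ is onto, $E_k(Q)$ has rank $2(n-\rho_k)-(n-\rho_{k+1})$. Subtracting this from $n-\rho_{k-1}$, we see that \emph{$L_k$ is free of rank $m_k$}.

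In particular, $H_k(T)$ is generated by $m_k$ elements. For a basis $l_1,\ldots,l_{m_k}$ of $L_k$, the element
\begin{displaymath}
\omega_k=\pi l_1\wedge\cdots\wedge\pi l_{m_k}
\end{displaymath}
generates the exterior power $\Lambda^{m_k}H_k(T)$. It is well defined up to a unit of $R$. If $m_k=0$, then $\Lambda^0H_k(T)=R$ and we put $\omega_k=1$.

The next lemma explains the role of $\omega_k$. For $R=\mathbb Z$ it is the known description of generating tuples of a finite abelian group; see \cite{DG}.

\begin{lem}\label{l3}
Let $H$ be a torsion $R$-module generated by $r$ elements. For a surjection $p:R^r\to H$ put $\omega(p)=pe_1\wedge\cdots\wedge pe_r$.

(a) Up to a unit of $R$, every generator of $\Lambda^rH$ has the form $\omega(p)$.

(b) If $\omega(p)$ and $\omega(\wt p)$ differ by a unit of $R$, then $p=\wt p\,\theta$ for some $\theta\in GL_r(R)$.
\end{lem}

\emph{Proof.} We may assume $H\ne0$. Write $H=\bigoplus_{i=1}^rRh_i$ with $Rh_i\cong R/(d_i)$ and $d_1\mid\cdots\mid d_r\ne0$, where some $d_i$ may be units. Then $\Lambda^rH\cong R/(d_1)$. Its generators are $g\,h_1\wedge\cdots\wedge h_r$ with $g$ invertible modulo $d_1$. Taking $pe_1=gh_1$ and $pe_i=h_i$ for $i>1$, we get (a).

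To prove (b), we may compose $p$ and $\wt p$ with automorphisms of $R^r$. By the Smith normal form we may thus assume that $\wt pe_i=h_i$ for a decomposition as above, and that $\omega(p)=\omega(\wt p)$. The ring $R/(d_r)$ is a finite product of local rings. Hence $SL_r(R/(d_r))$ is generated by elementary matrices, and its elements lift to $SL_r(R)$. So it suffices to find $\theta$ of determinant $1$ over each local factor.

Work over one factor, and fix a minimal generating set $g_1,\ldots,g_s$ of the corresponding component of $H$. Preimages of the $g_i$ under $p$ are independent modulo the maximal ideal, so they extend to a basis. Subtracting their combinations from the other basis vectors, we obtain a basis that $p$ maps to $g_1,\ldots,g_s,0,\ldots,0$. The same holds for $\wt p$, so $p=\wt p\,\theta_0$ with $\theta_0$ invertible. Now $\omega(p)=\omega(\wt p)$ gives $\det\theta_0\equiv1\pmod{d_1}$. Hence $D={\rm diag}((\det\theta_0)^{-1},1,\ldots,1)$ satisfies $\wt pD=\wt p$, and we take $\theta=D\theta_0$. \qed

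\begin{thm}[On equivalence]\label{teq}
Two weakly reachable systems over $R$ are feedback equivalent if and only if $m_k=\wt m_k$ for all $k\ge0$ and there is an isomorphism of ladders $\varphi:T\to\wt T$ that takes each $\omega_k$ to a unit multiple of $\wt\omega_k$. In this case every such $\varphi$ is induced by a feedback transformation.
\end{thm}

\emph{Proof.} \emph{Necessity} follows from Lemma~\ref{l1}(b), since all the invariants are constructed from $Q$ and $m$.

\emph{Sufficiency.} The systems have the same number of inputs. By Lemma~\ref{l1}(b), it suffices to extend $\varphi$ to an isomorphism $\Phi:Q\to\wt Q$. For large $j$ we have $Q_j=T_j$ and $\wt Q_j=\wt T_j$, and we put $\Phi_j=\varphi_j$. Suppose that $k\ge1$ and that isomorphisms $\Phi_j$ extending $\varphi_j$ and commuting with $Y,Z$ are given for all $j\ge k$. We construct $\Phi_{k-1}$.

Acting on both components of a pair, $\Phi_k$ gives an isomorphism $C_k(Q)\to C_k(\wt Q)$ that takes $\delta T_{k-1}$ onto $\delta\wt T_{k-1}$. We obtain an isomorphism $\psi:E_k(Q)\to E_k(\wt Q)$, whose restriction to $H_k(T)$ is induced by $\varphi$.

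First we lift $\psi$ to an isomorphism
\begin{equation}\label{lift}
\Psi:Q_{k-1}/T_{k-1}\to\wt Q_{k-1}/\wt T_{k-1}, \qquad \wt\pi\Psi=\psi\pi.
\end{equation}
By Lemma~\ref{l2}, $E_k(Q)=H_k(T)\oplus W$ with $W$ free, and then $E_k(\wt Q)=H_k(\wt T)\oplus\psi W$. Since $\pi$ and $\wt\pi$ are onto, we have
\begin{displaymath}
Q_{k-1}/T_{k-1}=L_k\oplus W', \qquad \wt Q_{k-1}/\wt T_{k-1}=\wt L_k\oplus\wt W',
\end{displaymath}
where $W'$ and $\wt W'$ are mapped isomorphically onto $W$ and $\psi W$. This defines $\Psi:W'\to\wt W'$. By the assumption on $\omega_k$, Lemma~\ref{l3}(b) applies to the surjections $\psi\pi:L_k\to H_k(\wt T)$ and $\wt\pi:\wt L_k\to H_k(\wt T)$. It provides $\Psi:L_k\to\wt L_k$, and \eqref{lift} holds.

Now let $a_1,\ldots,a_s$ be a basis of a free complement of $T_{k-1}$ in $Q_{k-1}$. Let $c_i\in\wt Q_{k-1}$ represent the image of $a_i$ under $\Psi$. By \eqref{lift}, $\Phi_k\delta a_i-\delta c_i\in\delta\wt T_{k-1}$. Changing $c_i$ by a torsion element, we achieve $\delta c_i=\Phi_k\delta a_i$. Define the $R$-linear map $\Phi_{k-1}$ to be $\varphi_{k-1}$ on $T_{k-1}$ and to send $a_i$ to $c_i$. It is bijective on the torsion submodules and on the quotients by them, hence it is an isomorphism. By linearity $\delta\Phi_{k-1}=\Phi_k\delta$, which means that $\Phi$ commutes with $Y$ and $Z$ in degree $k-1$. This completes the induction. \qed

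\begin{thm}[On realizability]\label{tre}
Let $m_0,m_1,\ldots$ be nonnegative integers, almost all zero, and let $T$ be a ladder of torsion modules. They are the invariants of a weakly reachable system over $R$ if and only if

(i) $T_0=0$, and $Z:T_k\to T_{k+1}$ is onto for all large $k$;

(ii) $H_k(T)$ is generated by $m_k$ elements for every $k\ge1$.

\noindent In this case the generators $\omega_k$ of the modules $\Lambda^{m_k}H_k(T)$ can be prescribed arbitrarily.
\end{thm}

\emph{Proof.} \emph{Necessity.} Condition (ii) was shown above. Condition (i) holds because $Q_0$ is free and $T_k=Q_k$ for large $k$.

\emph{Sufficiency.} By Lemma~\ref{l3}(a), choose surjections $p_k:R^{m_k}\to H_k(T)$ giving the prescribed $\omega_k$. Take $q\ge1$ such that $m_k=0$ for $k>q$ and $ZT_k=T_{k+1}$ for $k\ge q$. Start with $M=T$, so that $H_k(M)=0$ for $k>q$. We enlarge $M_{k-1}$ successively for $k=q,q-1,\ldots,1$, keeping the torsion ladder equal to $T$.

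At step $k$, write $E_k(M)=H_k(T)\oplus W$ with $W$ free, and replace $T_{k-1}$ by
\begin{displaymath}
M_{k-1}=T_{k-1}\oplus R^{m_k}\oplus W.
\end{displaymath}
Extend $\delta$ from $T_{k-1}$ to an $R$-linear map $M_{k-1}\to C_k(M)$ by lifting the surjection $p_k\oplus{\rm id}:R^{m_k}\oplus W\to E_k(M)$. Define $Z$ and $Y$ on $M_{k-1}$ as the two components of $\delta$. The first two rules in \eqref{lad} express the linearity of $\delta$, and the third says that its values lie in $C_k(M)$. So $M$ is again a ladder.

The new map $\delta$ is onto $C_k(M)$, that is, $H_k(M)=0$. Moreover, $Z:M_{k-1}\to M_k$ is onto. Indeed, by the previous step (or by the choice of $q$), for any $a\in M_k$ there is $b\in M_k$ with $Zb=Ya$. Then $(a,b)=\delta c$ for some $c$, and $a=Zc$.

At the end $M_0$ is free, since $T_0=0$. By Lemma~\ref{l1}(a), $M$ is the ladder of a system, which is weakly reachable because $M_q$ is a torsion module. For this system $L_k=R^{m_k}$ and $\pi|_{L_k}=p_k$, so it has the required $m_k$ and $\omega_k$ for $k\ge1$. Finally, we take for the columns of $B$ a basis of $S_1$ and $m_0$ zero vectors. \qed

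\begin{ex}\label{e1}\rm
Let $d\ne0$ and $p$ be coprime elements of $R$, and let
\begin{displaymath}
A=\begin{pmatrix}0&p\\0&0\end{pmatrix}, \qquad B=\begin{pmatrix}d&0\\0&1\end{pmatrix}.
\end{displaymath}
Then $m_1=2$, $T_1=R/(d)$, and $T_k=0$ for $k\ne1$. Further, $H_1(T)=T_1\times T_1$ and $L_1=R^2$, with $\pi e_1=(1,0)$ and $\pi e_2=(0,-p)$. Suppose the derivation is zero. Then $\Lambda^2H_1(T)=R/(d)$, $\omega_1=-p$, and an automorphism $g$ of $T_1$ multiplies $\omega_1$ by $g^2$. So $p$ and $\wt p$ give equivalent systems if and only if $\wt p\equiv\varepsilon g^2p\pmod d$ for some $g\in R$ and some unit $\varepsilon$. This is the two-dimensional case studied in \cite{HPS}.
\end{ex}

We will also need to change the ring.

\begin{lem}\label{l4}
Let $R\subset R'$ be principal ideal domains with compatible derivations. When a system over $R$ is regarded over $R'$, the numbers $m_k$ are unchanged, $\oS_k$ and $N_k$ are replaced by their $R'$-spans, and $T_k$ is replaced by $R'\otimes_RT_k$.
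\end{lem}

\emph{Proof.} A Smith form of $K_k$ over $R$ is also one over $R'$. This gives the claims on $m_k$, $\oS_k$ and $T_k$. The $R'$-span of $N_k$ is a direct summand of $(R')^n$. It is contained in the new module $N_k$ and has the same rank $\rho_{k-1}+m_k$, so they coincide. \qed

\section{Classification of systems with analytic matrices}\label{an}

We return to $R=\OO$. A Heisenberg module becomes a ladder of torsion modules if we put $T_0=0$ and let $f\in\OO$ act as $f(X)$. Indeed, the rule $Yf(X)=f(X)Y+\dot f(X)Z$ follows from \eqref{heis} for polynomials, and then for all $f$ by Hermite interpolation. The two notions of isomorphism agree. The root subspaces $T(\tau)$ of $X$ are invariant under $Y$ and $Z$, so $T=\bigoplus_\tau T(\tau)$ as a Heisenberg module.

For $k\ge1$ and $\tau\in[\alpha,\beta]$ put
\begin{displaymath}
V_k(\tau)=H_k(T)/(t-\tau)H_k(T), \qquad \mu_k(\tau)=\dim V_k(\tau).
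\end{displaymath}
In terms of constant matrices, $V_k(\tau)$ is the quotient of the space
\begin{displaymath}
C_k=\{(a,b)\in T_k\times T_k:Ya=Zb\}
\end{displaymath}
by the span of the pairs
\begin{displaymath}
(Zc,Yc), \ c\in T_{k-1}, \quad\mbox{and}\quad \bigl((X-\tau)a,\,(X-\tau)b+a\bigr), \ (a,b)\in C_k.
\end{displaymath}
It is zero unless $\tau$ is an eigenvalue of $X$.

\begin{dfn}
Given $T$ and the numbers $m_k$, we call a pair $(k,\tau)$ \emph{tight} if $\mu_k(\tau)=m_k>0$. An \emph{orientation} of $T$ is a choice of orientations of the spaces $V_k(\tau)$ for all tight pairs. Two choices are identified if, for each $k$, they either agree at all $\tau$ or disagree at all $\tau$.
\end{dfn}

The Heisenberg module of a system has a natural orientation. Namely, take a basis $l_1,\ldots,l_{m_k}$ of the module $L_k$ in \eqref{Lk}. The classes of $(l_i,\nabla l_i)$ span $V_k(\tau)$, so they form a basis of it whenever $(k,\tau)$ is tight. A change of the $l_i$ has a determinant of constant sign on $[\alpha,\beta]$.

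The following theorem solves both problems of Section~\ref{back}.

\begin{thm}[On feedback classification]\label{main}
(a) Two controllable systems with analytic matrices on $[\alpha,\beta]$ are feedback equivalent if and only if they have the same numbers $m_k$ and there is an orientation-preserving isomorphism of their Heisenberg modules.

(b) Nonnegative integers $m_0,m_1,\ldots$, almost all zero, and a Heisenberg module $T$ on $[\alpha,\beta]$ are the invariants of such a system if and only if
\begin{equation}\label{ineq}
\mu_k(\tau)\le m_k \ \ \mbox{for all } k\ge1 \mbox{ and all eigenvalues } \tau \mbox{ of } X.
\end{equation}
In this case every orientation is realized by a system with polynomial matrices. In particular, every controllable system with analytic matrices is feedback equivalent on $[\alpha,\beta]$ to a polynomial one.
\end{thm}

\emph{Proof.} By the structure theorem for torsion modules, \eqref{ineq} is condition (ii) of Theorem~\ref{tre}. Condition (i) holds for any Heisenberg module. Assume \eqref{ineq} and let $m_k>0$. Then $\Lambda^{m_k}H_k(T)\cong\OO/(d)$ with $d\ne0$, and the reduction of this module modulo $t-\tau$ is $\Lambda^{m_k}V_k(\tau)$. So the zeros of $d$ are exactly the $\tau$ for which $(k,\tau)$ is tight, and a generator $\omega_k$ orients all these spaces $V_k(\tau)$. By interpolation, every choice of orientations arises from some generator.

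Two generators differ by a factor $g\in\OO$ that is nonzero at the zeros of $d$. If $g$ is congruent to a unit modulo $d$, then it has the same sign at all these zeros. Conversely, if the signs agree, then $g\equiv\pm e^h\pmod d$, where $h$ is a Hermite interpolation polynomial of $\log|g|$. Thus the generators $\omega_k$, taken up to units, carry exactly the same information as an orientation of $T$. Now Theorem~\ref{teq} gives (a), and Theorem~\ref{tre} gives (b) with analytic matrices.

To obtain polynomial matrices, regard $T$ as a ladder over $\R[t]$. This does not change $H_k(T)$ or its positive exterior powers. Apply Theorem~\ref{tre} over $\R[t]$. Since the eigenvalues of $X$ lie in $[\alpha,\beta]$, we have $\OO\otimes_{\R[t]}T_k=T_k$. By Lemma~\ref{l4}, the resulting system has the prescribed invariants over $\OO$. \qed

\begin{rem}\rm
Controllability can be omitted in (a) if the systems have the same $n$. Indeed, a fundamental matrix reduces \eqref{sys} to $\dot z=g(t)u$. After a constant change of variables, this is the direct sum of a controllable system and equations $\dot z_i=0$. These equations contribute nothing to $m_k$, $T$ or $L_k$.
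\end{rem}

\begin{ex}\rm
Let $n=\kappa m$, and suppose that $\det K_\kappa(t)$ has only simple zeros $t_1,\ldots,t_N$. We show that these zeros are the only invariants. Here $m_\kappa=m$ and the other $m_k$ vanish. Fix $\tau$ and put $s_k=\dim T_k(\tau)$. For $k\ne\kappa$, the equality $H_k(T)=0$ gives $2s_k\le s_{k-1}+s_{k+1}$. Since $s_0=0$, $s_\kappa\le1$, and $s_k=0$ for large $k$, convexity forces $s_k=0$ for $k\ne\kappa$. Hence $T=T_\kappa=\R^N$, $X={\rm diag}(t_1,\ldots,t_N)$, $Y=0$, and $\mu_\kappa(t_i)=1$.

Tight pairs occur only if $m=1$, and then any orientation can be changed to any other by acting with $\pm1$ on the spaces $T(t_i)$. So the system is equivalent to the direct sum of $m-1$ integrator chains of length $\kappa$ and the system
\begin{equation}\label{gen}
\dot x_1=(t-t_1)\cdots(t-t_N)\,x_2, \ \ \dot x_2=x_3, \ \ldots, \ \dot x_\kappa=u,
\end{equation}
where $x_2$ means $u$ if $\kappa=1$.
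\end{ex}

\begin{ex}\rm
At a multiple zero, continuous invariants can appear. Consider the germ at $t=0$ of the system
\begin{displaymath}
\dot x_1=tx_2, \qquad \dot x_2=cx_2+tu, \qquad c\in\R.
\end{displaymath}
Here $\nabla e_1=0$ and $\nabla e_2=-te_1-ce_2$, so
\begin{displaymath}
S_1=\langle te_2\rangle, \quad S_2=\langle t^3e_1,\,e_2-t^2e_1\rangle, \quad S_3=\langle te_1,e_2\rangle, \quad S_4=\OO^2.
\end{displaymath}
These modules do not depend on $c$. The space $T_1$ is spanned by $e_2$, and $Ye_2=-t(1+ct)e_1$ in $T_2$. The solutions $w\in T_2$ of $Xw=Ye_2$ are $w=-(1+ct+c't^2)e_1$, $c'\in\R$. Each of them satisfies $Zw\ne0$ and $Yw=cZw$. Thus $T$ determines $c$, and different values of $c$ give inequivalent systems.
\end{ex}

\begin{ex}\rm
The orientation cannot be omitted. Consider the system of Example~\ref{e1} on $[-1,1]$,
\begin{displaymath}
\dot x_1=p(t)x_2+(1-t^2)^2u_1, \qquad \dot x_2=u_2, \qquad p(\pm1)\ne0.
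\end{displaymath}
Let $\tau=\pm1$ and $s=t-\tau$. Then $V_1(\tau)$ is the quotient of $(\R[s]/(s^2))^2$ by the span of $(s,1)$ and $(0,s)$. It has the basis $(1,0)$, $(0,1)$, so both pairs $(1,\pm1)$ are tight. An automorphism of $T$ is multiplication by a function $g$, and it acts on $V_1(\tau)$ with determinant $g(\tau)^2>0$. The natural orientation is given by $(1,0)$, $(0,-p(\tau))$. Hence the sign of $p(-1)p(1)$ is a complete invariant in this family. The systems with $p=1$ and $p=t$ are equivalent near every instant, but not on $[-1,1]$.
\end{ex}

For germs at $t=0$ there is only one orientation, and Theorem~\ref{main} leads to an analog of the Brunovsk\'y form. Let $U$ be a nonzero Heisenberg module with nilpotent $X$ that is indecomposable into a direct sum. By Theorem~\ref{main}, there is a controllable germ $\Sigma_U$, unique up to feedback, with Heisenberg module $U$, with $m_0=0$, and with $m_k=\mu_k(0)$ for $k\ge1$. We call it a \emph{singular block}. The proof of Theorem~\ref{tre} constructs it.

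\begin{thm}[On local decomposition]\label{dec}
Every germ of a controllable system with analytic matrices is feedback equivalent to a direct sum of integrator chains and singular blocks. The summands are unique up to order and feedback equivalence, and none of them can be decomposed further.
\end{thm}

\emph{Proof.} The module $T$ and the numbers $m_k$ and $\mu_k(0)$ are additive under direct sums. A chain of length $k$ has $T=0$ and $m=m_k=1$, so it is indecomposable. By the Krull--Schmidt theorem, the module of the given germ is a sum $U_1\oplus\cdots\oplus U_r$ of indecomposable ones, unique up to order and isomorphism.

Take the blocks $\Sigma_{U_1},\ldots,\Sigma_{U_r}$, together with $m_0$ chains of length $0$ and $m_k-\mu_k(0)$ chains of length $k$ for each $k\ge1$. This is possible by \eqref{ineq}. Their sum has the same invariants as the germ, and no other choice of summands does. Theorem~\ref{main}(a) gives existence and uniqueness.

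Finally, suppose that $\Sigma_U$ splits into two summands. One of them has the module $U$. By \eqref{ineq} it has all the inputs, so the other one, being controllable, is zero. \qed

\begin{ex}\rm
The one-dimensional module of degree $\kappa$ gives the block \eqref{gen} with $N=1$, $t_1=0$. There are two indecomposable modules of dimension two with $U_1\ne0$. In the first, $U=U_1$ and $X\ne0$. In the second, $U_1=U_2=\R$ and $Y\ne0$. The blocks are, respectively,
\begin{displaymath}
\dot x_1=x_2+t^2u_1, \ \ \dot x_2=u_2 \qquad\mbox{and}\qquad \dot x_1=x_2, \ \ \dot x_2=x_3+tu_1, \ \ \dot x_3=u_2.
\end{displaymath}
\end{ex}

\begin{rem}\rm
One cannot expect an explicit list of all blocks. A module $T_1\oplus T_2$ with nilpotent $X$, injective $Y|_{T_1}$ and $Z=0$ is the same as a nilpotent operator with an invariant subspace. The classification of such pairs is wild \cite{RS}, and by Theorem~\ref{main}(b) all of them occur. Comparing two given germs is nevertheless a finite problem: one checks whether the linear equations $\varphi X=\wt X\varphi$, $\varphi Y=\wt Y\varphi$ have an invertible solution preserving the grading.
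\end{rem}

\begin{cor}[On finite determinacy]
Consider a controllable analytic germ at $t=0$, and let $q\ge1$, $e\ge0$ be such that $S_q=\OO^n$ and $X^e=0$. Any analytic germ with the same numbers $m_k$ and with $\wt A\equiv A$, $\wt B\equiv B$ modulo $t^{2e+q}$ is feedback equivalent to it.
\end{cor}

\emph{Proof.} For $k\le q$ we have $\wt K_k\equiv K_k$ modulo $t^{2e+1}$. In particular, $\wt S_q=\OO^n$, and
\begin{displaymath}
Q_k/t^{2e+1}Q_k=\wt Q_k/t^{2e+1}\wt Q_k \ \ \mbox{for all } k.
\end{displaymath}
This module has $n-\rho_k$ cyclic summands of length $2e+1$, and its other summands have length at most $e$. The numbers $m_k$ determine the ranks, so $\wt\rho_k=\rho_k$, and therefore $t^e\wt T_k=0$.

Take the kernel of $t^e$ in this module and reduce it modulo $t^{e+1}$. Both $T_k$ and $\wt T_k$ map isomorphically onto the result. This identifies them, compatibly with $X$. If $a\equiv\wt a$ modulo $S_k+t^{e+1}\OO^n$, then $\nabla a\equiv\wt\nabla\wt a$ modulo $S_{k+1}+t^e\OO^n$. Since $\wt T_{k+1}$ embeds in $\wt Q_{k+1}/t^e\wt Q_{k+1}$, the identification also commutes with $Y$. It remains to apply Theorem~\ref{main}(a). \qed

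\medskip
We conclude with a consequence for the linearizability problem. Let $\dot x=f(t,x,u)$ be a system of class $C^\infty$ with a fixed $C^\infty$ trajectory $(x^*(t),u^*(t))$, $t\in[\alpha,\beta]$. We call a controllable system $\dot z=A(t)z+B(t)v$ with analytic matrices its \emph{linear model} if it is obtained, in a neighborhood of the trajectory, by a $C^\infty$ substitution
\begin{displaymath}
z=\zeta(t,x), \quad v=\eta(t,x,u), \qquad \det\zeta_x\ne0, \quad \det\eta_u\ne0.
\end{displaymath}
The next theorem identifies the linear model when one exists. It does not give conditions for existence.

\begin{thm}[On uniqueness of the linear model]
Any two linear models are feedback equivalent in the sense of Definition~\ref{dfb}. If $f$ and the trajectory are analytic, then every linear model is feedback equivalent to the variational system along the trajectory.
\end{thm}

\emph{Proof.} Differentiate the identity $\zeta_t+\zeta_xf=A\zeta+B\eta$ with respect to $x$ and $u$, and restrict to the trajectory. We find that $F=\zeta_x$, $G=\eta_u$, $P=\eta_x$ map the variational system to the model. So it suffices to prove the following: if two analytic linear systems, one of them controllable, are related by \eqref{fb} with $C^\infty$ matrices $F,G,P$, where $F$ and $G$ are invertible, then their invariants agree.

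At each $\tau$, the Taylor series of $F,G,P$ form a feedback transformation over $\R[[t-\tau]]$. By Lemmas~\ref{l1}(b) and~\ref{l4}, the ranks $\rho_k$ and the numbers $m_k$ agree, and we get isomorphisms $T(\tau)\to\wt T(\tau)$. Let $\varphi:T\to\wt T$ be their sum.

Fix $k$, and choose bases of $\OO^n$ adapted to the direct summands $\oS_{k-1}\subset N_k$ of each of the two systems. In these bases $F(t)$ is block triangular, because its Taylor series at every point is. The diagonal block $F_k(t)$ corresponding to $L_k$ is continuous and invertible, so $\det F_k(t)$ has constant sign. For a tight pair $(k,\tau)$, the map $V_k(\tau)\to\wt V_k(\tau)$ induced by $\varphi$ has the matrix $F_k(\tau)$ in the bases defining the orientations. Hence $\varphi$ preserves the orientation, and Theorem~\ref{main}(a) applies. \qed

\medskip
In particular, the classification in Theorem~\ref{main} does not change if one allows nonlinear feedback transformations of class $C^\infty$.

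\begin{thebibliography}{99}

\bibitem{BW} Yu. Berest, G. Wilson, Automorphisms and ideals of the Weyl algebra, Math. Ann. 318 (2000), 127--147.

\bibitem{BK} J. Brewer, L. Klingler, On feedback invariants for linear dynamical systems, Linear Algebra Appl. 325 (2001), 209--220.

\bibitem{Br} P. Brunovsk\'y, A classification of linear controllable systems, Kybernetika 6 (1970), 173--188.

\bibitem{CD} M.V. Carriegos, N. DeCastro-Garc\'{\i}a, Partitions of elements in a monoid and its applications to systems theory, arXiv:1502.00025.

\bibitem{DG} P. Diaconis, R. Graham, The graph of generating sets of an abelian group, Colloq. Math. 80 (1999), 31--38.

\bibitem{Fl} M. Fliess, Some remarks on the Brunovsk\'y canonical form, Kybernetika 29 (1993), 417--422.

\bibitem{HPS} J.A. Hermida-Alonso, M.P. P\'erez, T. S\'anchez-Giralda, Feedback invariants for linear dynamical systems over a principal ideal domain, Linear Algebra Appl. 218 (1995), 29--45.

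\bibitem{Ho} G. Horrocks, Vector bundles on the punctured spectrum of a local ring, Proc. London Math. Soc. (3) 14 (1964), 689--713.

\bibitem{Il} A. Ilchmann, Time-varying linear systems and invariants of system equivalence, Internat. J. Control 42 (1985), 759--790.

\bibitem{JR} B. Jakubczyk, W. Respondek, On linearization of control systems, Bull. Acad. Polon. Sci. S\'er. Sci. Math. 28 (1980), 517--522.

\bibitem{MH} C. Martin, R. Hermann, Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants, SIAM J. Control Optim. 16 (1978), 743--755.

\bibitem{MS} A.S. Morse, L.M. Silverman, Structure of index-invariant systems, SIAM J. Control 11 (1973), 215--225.

\bibitem{RS} C.M. Ringel, M. Schmidmeier, Invariant subspaces of nilpotent linear operators, I, J. Reine Angew. Math. 614 (2008), 1--52.

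\bibitem{SM} L.M. Silverman, H.E. Meadows, Controllability and observability in time-variable linear systems, SIAM J. Control 5 (1967), 64--73.

\bibitem{K} K. Sklyar, On mappability of control systems to linear systems with analytic matrices, Systems Control Lett. 134 (2019), 104572.

\bibitem{SI} K.V. Sklyar, S.Yu. Ignatovich, Invariants of linear control systems with analytic matrices and the linearizability problem, arXiv:2101.09737.

\end{thebibliography}

\end{document}
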